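# The attainable order of time restarting for shift-and-invert Krylov matrix exponential evaluations with a fixed shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the shift-and-invert Krylov approximation to $\exp(-tA)v$ can be made by restarting in time, when all cycles use the same Krylov dimension $k\geqslant2$ and the same small shift $\gamma$. We assume that $A+A^T$ is positive semidefinite and that $v$ generates a Krylov subspace of dimension at least $2k$. The residual–time restarting of Botchev and Knizhnerman restarts at a minimum of the residual norm. We show that the residual has at least $k-1$ exact zeros, and that restarting always at the $i$th zero, $i<k$, gives an error of exact order $\gamma^{k-1}$. No choice of restart times gives an error smaller than a constant times $\gamma^{2k-2}$; for nonsymmetric $A$ this is proved for sufficiently short restart intervals. The order $2k-2$ is attained by a periodic sequence of restart intervals that does not depend on $A$ or $v$. For smooth, nondegenerate data its error constant is independent of $\|A\|$.

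## 1. Introduction

The vector $\exp(-tA)v$ is the solution at time $t$ of the problem $y'=-Ay$, $y(0)=v$, and for large $A$ it is commonly approximated in a Krylov subspace. For stiff problems the shift-and-invert (SAI) method [13, 19] is a popular choice. It builds the subspace with $(I+\gamma A)^{-1}$, so one factorization serves all steps as long as the shift $\gamma$ is unchanged.

If only $k$ basis vectors can be stored, the method has to be restarted. Some restarting techniques correct the current approximation on the whole time interval [3, 7, 8]. Others accept the approximation at an intermediate time and start afresh from it [18]; we call this *time restarting*. The residual–time (RT) restarting of Botchev and Knizhnerman [4] is of the second kind and selects the restart time by means of the residual of the differential equation. It has been extended to the $\varphi$ function [6] and to second order equations [5].

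In the polynomial Krylov method the residual is small at the beginning of a cycle, so RT restarting can meet any tolerance. The SAI residual lacks this property. In [4, Section 2.5] it is therefore proposed to restart where the residual norm is smallest, and this smallest value is regarded as the attainable accuracy. The authors observe an accuracy loss for short restart lengths and leave it for future work. Botchev's AccuRT restarting [2] responds by halving the shift when the smallest sampled residual norm exceeds the tolerance. The estimates in these papers, like those in the recent framework [12], bound the residual or the error from above. They do not tell how much of the loss comes from the choice of restart times and how much is inherent in time restarting.

In this paper we answer this question, as far as the order in $\gamma$ is concerned, for a fixed restart length $k\geqslant 2$ and a fixed shift. Let $A+A^T$ be positive semidefinite, let $v,Av,\dots,A^{2k-1}v$ be linearly independent, and let $\gamma\to0$.

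1. The SAI residual has at least $k-1$ zeros, one of them in $(0,\gamma]$, so its minimum does not measure the accuracy (Proposition 1). Restarting always at the $i$th zero, $i<k$, gives an error of exact order $\gamma^{k-1}$ (Proposition 2).
2. However many restarts are made, the error is at least $c\gamma^{2k-2}$. With $N$ cycles it is also at least $cN^{-(2k-2)}$ (Theorem 1). For symmetric $A$ the restart times are arbitrary and may be chosen with full knowledge of $A$ and $v$. For nonsymmetric $A$ the restart intervals must stay below a threshold independent of $\gamma$.
3. A periodic sequence of at most $t/\gamma$ restart intervals, independent of $A$ and $v$, gives the error $O(\gamma^{2k-2})$ (Theorem 2). The constant depends on the smoothness and nondegeneracy of the solution, but not on $\|A\|$.

Thus the order can be doubled by changing only the restart times, and within the stated class it cannot be raised further.

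The closest earlier results concern fixed rational approximations to the exponential. Laguerre polynomials, which we use throughout, govern Nørsett's single-pole approximations [14]. By the theorem of Nørsett and Wolfbrandt [15], an approximation with real poles and numerator degree $k-1$ has order at most $k$. The order and stability of products of approximations with different step lengths, single-pole ones included, were studied by Iserles [10]. In a Krylov method the rational function depends nonlinearly on the current vector and changes from cycle to cycle, and both of our bounds have to account for this. To our knowledge neither bound has appeared before.

The rest of the paper has three sections. Section 2 describes the residual and proves the lower bounds. Section 3 constructs restart times of optimal order. Section 4 discusses what remains open.

## 2. Accuracy limits of time restarting

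### 2.1. Preliminaries

We use the Euclidean norm and assume exact arithmetic. Let $v\in\mathbb R^n$, $\|v\|=1$, and let $A\in\mathbb R^{n\times n}$ satisfy

$$\operatorname{Re}(x^*Ax)\geqslant0\qquad\text{for all }x\in\mathbb C^n. \tag{1}$$

Put $y(s)=e^{-sA}v$ and $B=(I+\gamma A)^{-1}$, where $\gamma>0$. By (1), the matrices $e^{-sA}$ $(s\geqslant0)$, $B$ and $I-B=\gamma AB$ are contractions. We write $\mathcal K_k(A,u)=\operatorname{span}\{u,Au,\dots,A^{k-1}u\}$ and fix $k\geqslant2$.

A *cycle* started at $u$ computes an orthonormal basis $V$ of $\mathcal K_k(B,u)=B^{k-1}\mathcal K_k(A,u)$ and sets

$$\widetilde H=V^TBV,\qquad H=\frac1\gamma(\widetilde H^{-1}-I),\qquad y_k(s)=Ve^{-sH}V^Tu .$$

Its residual is $r_k(s)=-y_k'(s)-Ay_k(s)$. The eigenvalues $\theta_1,\dots,\theta_k$ of $H$ are the Ritz values. If the subspace has dimension less than $k$, it is invariant and the cycle is exact. In that case we complete the list of Ritz values with zeros.

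A *schedule* is a finite sequence $\delta_1,\dots,\delta_N>0$ with sum $t$. Cycle $j$ starts at $u_j$, where $u_1=v$, and returns $u_{j+1}=y_k(\delta_j)$. Joining the residuals of the cycles gives a function $r$ on $[0,t]$. By variation of constants, the final error satisfies

$$\epsilon:=y(t)-u_{N+1}=\int_0^te^{-(t-s)A}r(s)\,ds,\qquad \|\epsilon\|\leqslant\int_0^t\|r(s)\|\,ds. \tag{2}$$

Let $[z^m]f$ denote the $m$th Taylor coefficient of $f$ at zero. The Laguerre polynomials $L_m$ are orthonormal on $(0,\infty)$ with weight $e^{-a}$, and $L_m(0)=1$. Their zeros are positive and simple, and consecutive polynomials have no common zero. We use the classical formulas

$$L_m(a)=[\zeta^m]\,(1+\zeta)^me^{-a\zeta},\qquad \int_0^aL_m=L_m(a)-L_{m+1}(a),\qquad e^{-aw/(1-w)}=(1-w)\sum_{m\geqslant0}L_m(a)w^m. \tag{3}$$

With a cycle we associate the real functions

$$\chi(z)=\prod_{i=1}^k(z-\theta_i),\qquad \ell(s)=\frac1{2\pi \mathrm i}\oint\frac{(1+\gamma z)^{k-1}e^{-sz}}{\chi(z)}\,dz, \tag{4}$$

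where the contour encloses the Ritz values. If all Ritz values are replaced by zero, $\ell$ becomes

$$\ell_0(s)=\gamma^{k-1}L_{k-1}(s/\gamma).$$

The following lemma is the SAI form of the interpolation property of Krylov approximations [16] and of the divided difference formula for the residual [7, 11].

**Lemma 1.** *The matrix $H$ satisfies (1), so that $\|y_k(s)\|\leqslant\|u\|$. If $\gamma\|A\|\leqslant\frac12$, then $|\theta_i|\leqslant2\|A\|$. Moreover,*

$$y_k(s)=e^{-sA}\bigl(I+E(s,A)\bigr)u,\qquad E(s,z)=\frac{\chi(z)}{(1+\gamma z)^{k-1}}\int_0^se^{s'z}\ell(s')\,ds', \tag{5}$$

$$r_k(s)=-\ell(s)\,\chi(A)B^{k-1}u, \tag{6}$$

$$\chi(A)B^ku\perp\mathcal K_k(B,u). \tag{7}$$

*Proof.* From (1) we get $\operatorname{Re}(x^*Bx)\geqslant\|Bx\|^2$. Hence $\operatorname{Re}(\xi^*\widetilde H\xi)\geqslant\|BV\xi\|^2\geqslant\|\widetilde H\xi\|^2$. The middle term is positive for $\xi\ne0$, so $\widetilde H$ is invertible. Substituting $\xi=\widetilde H^{-1}\eta$ gives (1) for $H$. The bound on the Ritz values follows from $\|I-\widetilde H\|\leqslant\gamma\|A\|$.

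If the subspace has dimension less than $k$, then $\chi(A)u=0$ and (5)–(7) are evident. Otherwise the Arnoldi relation gives $q(B)u=Vq(\widetilde H)V^Tu$ for polynomials $q$ of degree less than $k$, and $V^Tq(B)u=q(\widetilde H)V^Tu$ for $\deg q\leqslant k$. The function $\chi(z)(1+\gamma z)^{-k}$ is a polynomial of degree at most $k$ in $(1+\gamma z)^{-1}$, and $\chi(H)=0$. This proves (7).

Let $P_s$ be the polynomial of degree less than $k$ that interpolates $(1+\gamma z)^{k-1}e^{-sz}$ at the Ritz values, counted with multiplicity. The function

$$R_s(z)=P_s(z)/(1+\gamma z)^{k-1} \tag{8}$$

is a polynomial of degree less than $k$ in $(1+\gamma z)^{-1}$, and $R_s(H)=e^{-sH}$. Thus $y_k(s)=R_s(A)u$.

The coefficient of $z^{k-1}$ in $P_s$ is the divided difference $\ell(s)$. The polynomial $\partial_sP_s+zP_s$ has degree at most $k$ and is divisible by $\chi$, so it equals $\ell(s)\chi(z)$. This gives (6). Integrating in $s$ with $R_0=1$ gives (5). ∎

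### 2.2. Zeros of the SAI residual

In [4] the SAI residual norm is observed to drop sharply at a few isolated times. The next statement accounts for this behavior.

**Proposition 1.** *In every cycle $\ell$ changes sign at least $k-1$ times on $(0,\infty)$ and has a zero in $(0,\gamma]$. In particular, $\min_{0\leqslant s\leqslant t}\|r_k(s)\|=0$ whenever $t\geqslant\gamma$. If $A$ is symmetric, $\ell$ has exactly $k-1$ positive zeros.*

*Proof.* Replacing $z$ by $-\omega$ in (4) shows that $\ell$ has the Laplace transform

$$\int_0^\infty e^{-\omega s}\ell(s)\,ds=\frac{(\gamma\omega-1)^{k-1}}{\prod_i(\omega+\theta_i)},\qquad\operatorname{Re}\omega>0. \tag{9}$$

It has a zero of order $k-1$ at $\omega=1/\gamma$. Hence $g(s)=\gamma^{1-k}e^{-s/\gamma}\ell(s)$ is orthogonal on $(0,\infty)$ to all polynomials of degree at most $k-2$. Since $g(0)=1$, it is not identically zero and must change sign at least $k-1$ times. For symmetric $A$, $\ell$ is an exponential sum with $k$ real exponents, counted with multiplicity, and so has at most $k-1$ real zeros.

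Suppose that $g>0$ on $[0,\gamma]$. The transform of $g$ is $\omega^{k-1}/\prod_i(\omega+\mu_i)$, where $\mu_i=\theta_i+1/\gamma$ and $\operatorname{Re}\mu_i\geqslant1/\gamma$. Number the $\mu_i$ so that $\mu_1,\mu_2$ are real or complex conjugate. Then $\prod_{i\geqslant3}(1+\mu_i/\omega)$ is a polynomial in $1/\omega$ with positive coefficients. Multiplication of a transform by $1/\omega$ corresponds to integration from zero. Therefore the function $g_2$ with transform $\omega/((\omega+\mu_1)(\omega+\mu_2))$ is also positive on $[0,\gamma]$.

But $g_2(s)$ is the divided difference of $\mu\mapsto\mu e^{-\mu s}$ at $\mu_1,\mu_2$. In the real case, $g_2(\gamma)=(1-\mu\gamma)e^{-\mu\gamma}\leqslant0$ for some $\mu\geqslant1/\gamma$. If $\mu_{1,2}=\alpha\pm\mathrm i\beta$ with $\beta>0$, then

$$g_2(s)=e^{-\alpha s}\Bigl(\cos\beta s-\frac\alpha\beta\sin\beta s\Bigr),$$

which vanishes at $s=\beta^{-1}\arctan(\beta/\alpha)\leqslant1/\alpha\leqslant\gamma$. Both cases give a contradiction. ∎

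**Remark 1.** As long as the remaining time is at least $\gamma$, a positive minimum of the residual norm can only result from sampling on a grid. With exact minimization, neither the warning proposed in [4] nor the shift reduction of [2] would then be triggered.

### 2.3. A lower estimate on the error in terms of Laguerre polynomials

For the rest of Section 2 we assume

$$\dim\mathcal K_{2k}(A,v)=2k. \tag{10}$$

Then the numbers

$$d_m=\min\{\|q(A)y(t)\|:\ q\text{ is a monic polynomial of degree }m\}$$

are positive for $m\leqslant2k-1$. Put $h_j=\max\{\gamma,\delta_j\}$ and $h=\max_jh_j$. The functions (4) of cycle $j$ are denoted by $\chi_j$ and $\ell_j$, and $E_j(z)$ stands for the function $E(\delta_j,z)$ of that cycle.

By (5), $u_{N+1}=\prod_j(I+E_j(A))\,y(t)$, so the logarithms of the factors $1+E_j$ add up. These logarithms may cancel. We show, however, that one linear combination of their Taylor coefficients is, to leading order, the integral of a square.

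**Lemma 2.** *Let $p$ be a real polynomial of degree $m\leqslant k-1$ with leading coefficient $\pm1/m!$, and let*

$$S_p=\gamma^{k+m}\sum_{j=1}^N\int_0^{\delta_j/\gamma}p(a)L_{k-1}(a)\,da .$$

*There are $h_0,C>0$, depending only on $k$, $p$ and upper bounds for $t$ and $\|A\|$, such that every schedule with $h\leqslant h_0$ satisfies*

$$\|\epsilon\|\geqslant d_{k+m}|S_p|-Ch\sum_{j=1}^N\delta_jh_j^{k+m-1}. \tag{11}$$

*Proof.* We take $h_0\leqslant1$ with $64h_0\|A\|\leqslant1$ and decrease it when needed. By Lemma 1, the Ritz values of cycle $j$ lie in the disk $D_j=\{|z|\leqslant1/(32h_j)\}$. Using the contour $|z|=1/h_j$ in (4), we obtain

$$|\ell_j(s)|\leqslant e\,2^{2k-1}h_j^{k-1},\qquad|\ell_j(s)-\ell_0(s)|\leqslant Ch_j^k,\qquad0\leqslant s\leqslant\delta_j. \tag{12}$$

On $D_j$ we have $|\chi_j(z)|\leqslant(16h_j)^{-k}$, $|\chi_j(z)-z^k|\leqslant Ch_j^{1-k}$, $|1+\gamma z|\geqslant\frac12$ and $|e^{sz}|\leqslant e$. Let $E_j^0$ be $E_j$ with all Ritz values replaced by zero. It follows that on $D_j$

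$$|E_j|,\ |E_j^0|\leqslant\frac{e^2}{2^{k+2}}\,\frac{\delta_j}{h_j}\leqslant\frac{\delta_j}{2h_j},\qquad|E_j-E_j^0|\leqslant C\delta_j. \tag{13}$$

Define $\psi(z)=\sum_{i=0}^mp^{(i)}(0)z^{m-i}$. Then $|\psi(0)|=1$ and $[z^m]\,\psi(\gamma z)e^{sz}=\gamma^mp(s/\gamma)$. Put

$$g_j(z)=\psi(\gamma z)(1+\gamma z)^{k-1}\log\bigl(1+E_j(z)\bigr),$$

and define $g_j^0$ in the same way from $E_j^0$. By (13) these functions are analytic on $D_j$, and Cauchy's estimates give

$$|[z^l]g_j|,\ |[z^l]g_j^0|\leqslant C\frac{\delta_j}{h_j}(32h_j)^l\quad(l\geqslant0),\qquad|[z^{k+m}](g_j-g_j^0)|\leqslant C\delta_jh_j^{k+m}. \tag{14}$$

Since $E_j^0(z)=O(z^k)$, we have $\log(1+E_j^0)=E_j^0+O(z^{2k})$. Hence

$$g_j^0(z)=z^k\int_0^{\delta_j}\psi(\gamma z)e^{sz}\ell_0(s)\,ds+O(z^{2k}).$$

As $k+m<2k$, this yields $\sum_j[z^{k+m}]g_j^0=S_p$.

Write $W=\sum_j\delta_jh_j^{k+m-1}$ and $G=\sum_jg_j$. By (14), $|S_p|\leqslant CW$ and $[z^{k+m}]G=S_p+O(hW)$. Because $32h\|A\|\leqslant\frac12$, the terms of degree greater than $k+m$ contribute at most $ChW$ to $\|G(A)\|$. The definition of $d_{k+m}$ and the bound $d_{k+m}\leqslant\|A\|^{k+m}$ now give

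$$\|G(A)y(t)\|\geqslant d_{k+m}|S_p|-ChW. \tag{15}$$

It remains to compare $G(A)y(t)$ with the error. Let $F=\sum_j\log(I+E_j(A))$. By (5) and (12), $\|E_j(A)\|\leqslant C\delta_jh_j^{k-1}$, so $\|F\|\leqslant Ch$. We have

$$-\epsilon=(e^F-I)y(t)=\Bigl(I+\frac F{2!}+\frac{F^2}{3!}+\cdots\Bigr)Fy(t),\qquad G(A)=\psi(\gamma A)(I+\gamma A)^{k-1}F,$$

and $\|\psi(\gamma A)(I+\gamma A)^{k-1}\|\leqslant1+Ch$. Therefore $\|\epsilon\|\geqslant(1-Ch)\|G(A)y(t)\|$. Together with (15) and $|S_p|\leqslant CW$, this proves (11). ∎

The choice $p=L_{k-1}$ leaves no room for cancellation in $S_p$.

**Theorem 1.** *Assume (1) and (10), and put*

$$S=\gamma^{2k-1}\sum_{j=1}^N\int_0^{\delta_j/\gamma}L_{k-1}(a)^2\,da,\qquad\kappa_k=\frac{((k-1)!)^2}{(2k-2)!\,(2k-1)!}.$$

*(a) For every schedule,*

$$S\geqslant\max\Bigl\{\frac{t\gamma^{2k-2}}{k^2},\ \frac{\kappa_kt^{2k-1}}{N^{2k-2}}\Bigr\}.$$

*(b) There are $h_0,c,C>0$, depending only on $k$ and upper bounds for $t$ and $\|A\|$, such that every schedule with $h=\max\{\gamma,\delta_1,\dots,\delta_N\}\leqslant h_0$ satisfies*

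$$\|\epsilon\|\geqslant(d_{2k-1}-Ch)\,S,\qquad S\geqslant c\int_0^t\|r(s)\|^2ds .$$

*(c) If $A$ is symmetric, there are $\gamma_0,c>0$, depending on $k,A,v,t$, such that $\|\epsilon\|\geqslant cS$ for all $\gamma\leqslant\gamma_0$ and all schedules.*

*Proof.* (a) Note that $S=\sum_j\int_0^{\delta_j}\ell_0^2$. For $\delta>0$, expand $\ell_0(s)=\sum_{i<k}c_i\mathsf P_i(1-2s/\delta)$ in Legendre polynomials. Then

$$\int_0^\delta\ell_0^2=\delta\sum_{i<k}\frac{c_i^2}{2i+1},\qquad\sum_{i<k}c_i=\ell_0(0)=\gamma^{k-1},\qquad|c_{k-1}|=\frac{(k-1)!}{(2k-2)!}\,\delta^{k-1},$$

where the last equality compares leading coefficients. We can either apply the Cauchy–Schwarz inequality with $\sum_{i<k}(2i+1)=k^2$, or keep only the term $i=k-1$. This gives

$$\int_0^\delta\ell_0^2\geqslant\max\{\delta\gamma^{2k-2}/k^2,\ \kappa_k\delta^{2k-1}\}. \tag{16}$$

Summation over the cycles and the inequality $\sum_j\delta_j^{2k-1}\geqslant t^{2k-1}N^{2-2k}$ prove (a).

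(b) By (16), $S\geqslant c\sum_j\delta_jh_j^{2k-2}$. The first inequality now follows from Lemma 2 with $p=L_{k-1}$. The second holds because $\|r\|\leqslant Ch_j^{k-1}$ during cycle $j$, by (6) and (12).

(c) Choose $h_1>0$ such that (b) gives $\|\epsilon\|\geqslant\frac12d_{2k-1}S$ for $h\leqslant h_1$. Let $\gamma\leqslant\min\{1,h_1\}$. Then $S$ is bounded over all schedules. It therefore suffices to show that, for small $\gamma$, the error is bounded away from zero whenever some $\delta_j>h_1$. In this part the constants may depend on $k,A,v,t$.

We restrict $A$ to the invariant subspace generated by $v$. Its eigenvalues $\lambda_1<\dots<\lambda_n$ are then simple, $n\geqslant2k$, and all components of $v$ in the eigenvector basis are nonzero. If $H\xi=\theta\xi$ and $x=V\xi$ is a unit vector, then $x^TBx=(1+\gamma\theta)^{-1}$, that is,

$$\theta=\frac{x^TABx}{x^TBx}\in[\lambda_1,\lambda_n]. \tag{17}$$

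With a fixed contour in (4) we get $|E_j(\lambda_i)|\leqslant C\delta_j$. Thus the product of the factors $1+E_j(\lambda_i)$ over any set of cycles has modulus at most $e^{Ct}$.

We may assume that $\|\epsilon\|$ is at most half the modulus of every component of $y(t)$, since otherwise we are done. Then the product over all cycles is at least $\frac12$ for every $i$, and every partial product has modulus at least $\frac12e^{-Ct}$. Consequently all $u_j$ lie in a fixed compact set $\mathcal U$ of vectors with no zero component.

The subspace $B^{k-1}\mathcal K_k(A,u)$ depends continuously on $(u,\gamma)\in\mathcal U\times[0,1]$. It never contains the first eigenvector, because a nonzero polynomial of degree less than $k$ cannot vanish at $\lambda_2,\dots,\lambda_n$. By compactness and (17), all Ritz values of all cycles satisfy $\theta_i\geqslant\lambda_1+c$.

By (4) and (9), $\ell_j=(-1)^{k-1}\phi_j+O(\gamma)$ on $[0,t]$, where $\phi_j$ is the convolution of the $k$ functions $e^{-\theta_is}$. Hence

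$$1+E_j(\lambda_1)=1-p_j+O(\gamma\delta_j),\qquad p_j=\prod_{i=1}^k(\theta_i-\lambda_1)\int_0^{\delta_j}e^{s\lambda_1}\phi_j(s)\,ds .$$

The number $p_j$ is the probability that a sum of $k$ independent exponential variables with rates $\theta_i-\lambda_1\geqslant c$ is at most $\delta_j$. So $c\delta_j^k\leqslant p_j\leqslant1$, and

$$\prod_j|1+E_j(\lambda_1)|\leqslant\exp\Bigl(-c\sum_j\delta_j^k+C\gamma t\Bigr)\leqslant\exp(-ch_1^k+C\gamma t).$$

For small $\gamma$ the right-hand side is bounded by a constant less than one. The first component of $\epsilon$ is therefore bounded away from zero. ∎

The constant $\kappa_k$ is the error constant of the diagonal Padé approximation of degree $k-1$, whose order is $2k-2$.

In the worst case over $A$, neither the shift nor the restart intervals need be small relative to $t$. The next statement covers, in particular, the value $\gamma=t/10$ used in [4].

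**Corollary 1.** *For every $k\geqslant2$ there is $c_k>0$ with the following property. For every $t>0$ there are a symmetric positive definite matrix $A$ of order $2k$ and a unit vector $v$ such that*

$$\|\epsilon\|\geqslant c_k\max\{\gamma/t,\ 1/N\}^{2k-2}$$

*for all $0<\gamma\leqslant t$ and all schedules.*

*Proof.* Take $A_0=\operatorname{diag}(1,\dots,2k)$ and $v=(2k)^{-1/2}(1,\dots,1)^T$. For final times in $(0,1]$, the constants in Theorem 1(b) are uniform and $d_{2k-1}\geqslant d>0$. Fix a final time $t_0\leqslant\min\{1,h_0,d/(2C)\}$. If $\gamma\leqslant t_0$, every schedule has $h\leqslant t_0$, so $\|\epsilon\|\geqslant\frac12dS$. Part (a) gives the claim for $t=t_0$. For general $t$ take $A=(t_0/t)A_0$ and rescale the shift and the schedule. ∎

### 2.4. Restarting at the zeros of the residual

We now apply Lemma 2 to the rule of [4] with exact minimization. The minimizer need not be unique, so we consider both arbitrary and consistent choices. Let $x_1<\dots<x_{k-1}$ be the zeros of $L_{k-1}$.

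**Proposition 2.** *Fix $A,v,t$ satisfying (1) and (10), and let $\gamma\to0$. Suppose that each cycle runs until one of the first $k-1$ positive zeros of $\ell_j$, or until the final time if that comes earlier. Then $N$ is of exact order $1/\gamma$, and the following holds.*

*(a) However the zeros are chosen, $\|\epsilon\|\geqslant c\gamma^{2k-3}$.*

*(b) If the $i$th zero is chosen in every cycle, then*

$$\frac{|L_k(x_i)|}{x_i}\,d_k\,t\,\gamma^{k-1}-C\gamma^k\leqslant\|\epsilon\|\leqslant C\gamma^{k-1}.$$

*Proof.* By (4), $\gamma^{1-k}\ell_j(\gamma a)=L_{k-1}(a)+O(\gamma)$, uniformly in $j$ and for complex $a$ in bounded sets. By Rouché's theorem, and because $\ell_j$ is real, its $i$th positive zero is $\gamma(x_i+O(\gamma))$. This proves the statement about $N$ and shows that $h=O(\gamma)$.

Suppose that a polynomial $p$ as in Lemma 2 satisfies

$$\int_0^{x_i}pL_{k-1}=\alpha x_i \tag{18}$$

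with the same $\alpha\ne0$ for all indices $i$ that are used. Then $S_p=\gamma^{k+m}(\alpha t/\gamma+O(1))$, and Lemma 2 gives

$$\|\epsilon\|\geqslant|\alpha|\,d_{k+m}\,t\,\gamma^{k+m-1}-C\gamma^{k+m}.$$

For (b), take $p=1$. By (3), $\alpha=-L_k(x_i)/x_i\ne0$. The upper bound follows from (2), (6) and (12).

For (a), consider the linear map $p\mapsto\bigl(\int_0^{x_i}pL_{k-1}\bigr)_{i=1}^{k-1}$ on polynomials of degree at most $k-2$. A polynomial in its kernel has a zero in each of the $k-1$ intervals $(0,x_1),\dots,(x_{k-2},x_{k-1})$, so the map is bijective. After normalization, (18) therefore holds for all $i$ with some $p$ of degree $m\leqslant k-2$. ∎

## 3. A restarting procedure of optimal order

### 3.1. Restarting algorithm

By (9), the residual is orthogonal with weight $e^{-s/\gamma}$ to all polynomials of degree at most $k-2$. This suggests distributing the ratios $\delta_j/\gamma$ like an exponential random variable, so that the leading error terms cancel. Because the Ritz values drift from cycle to cycle, the ordering of the intervals also matters.

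The next lemma meets both requirements. For integer $\tau$, its conditions with $m=0$ describe an equal-weight quadrature rule. The existence of such rules is due to Seymour and Zaslavsky [17], and Brouwer's theorem is used to construct them in [1].

**Lemma 3.** *There are an integer $M_0$ and numbers $0<a_-<a_+$, depending only on $k$, with the following property. For every real $\tau\geqslant M_0$ and $M=\lfloor\tau\rfloor$ there are $a_1,\dots,a_M\in[a_-,a_+]$ such that, with $b_j=a_1+\dots+a_{j-1}$,*

$$\sum_{j=1}^Mb_j^mL_l(a_j)=\begin{cases}M-\tau,&m=0,\\0,&1\leqslant m\leqslant k-2,\end{cases}\qquad l=1,\dots,2k-2. \tag{19}$$

*Consequently, every polynomial $Q$ of degree at most $2k-2$ with $Q(0)=0$ satisfies*

$$\sum_{j=1}^MQ(a_j)=\tau\int_0^\infty Q(a)e^{-a}da. \tag{20}$$

*If this integral vanishes, then*

$$\sum_{j=1}^Mb_j^mQ(a_j)=0,\qquad0\leqslant m\leqslant k-2. \tag{21}$$

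*Proof.* Let $\xi_i$ and $w_i$ be the nodes and weights of the Gauss–Laguerre rule with $2k-2$ nodes. It is exact up to degree $4k-5\geqslant2k-2$. Fix a sequence $\alpha_1,\alpha_2,\dots$ of nodes in which $\xi_i$ has asymptotic frequency $w_i$. For a real vector $\beta=(\beta_{ml})$, indexed as in (19), define

$$a(x,\xi;\beta)=\xi+\sum_{m,l}\beta_{ml}\,x^mL_l'(\xi),\qquad a_j=a(j/M,\alpha_j;\beta),\qquad\Phi^M_{ml}(\beta)=\frac1M\sum_{j=1}^M\Bigl(\frac{b_j}M\Bigr)^mL_l(a_j).$$

Put $b(x;\beta)=\int_0^x\sum_iw_i\,a(x',\xi_i;\beta)\,dx'$. The node $\xi_i$ occurs $w_ij+o(M)$ times among $\alpha_1,\dots,\alpha_j$, uniformly for $j\leqslant M$. Summation by parts therefore shows that $\max_j|b_j/M-b(j/M;\beta)|\to0$ as $M\to\infty$, and then that

$$\Phi^M_{ml}(\beta)\to\Phi_{ml}(\beta)=\int_0^1b(x;\beta)^m\sum_iw_iL_l\bigl(a(x,\xi_i;\beta)\bigr)\,dx .$$

Both limits are uniform for bounded $\beta$.

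We have $b(x;0)=x$ and $\sum_iw_iL_l(\xi_i)=0$. Hence $\Phi(0)=0$, and the Jacobian $J=\Phi'(0)$ has the entries

$$J_{ml,m'l'}=\int_0^1x^{m+m'}dx\cdot\sum_iw_iL_l'(\xi_i)L_{l'}'(\xi_i).$$

This is a Kronecker product of two Gram matrices. The first is a Hilbert matrix. The second is nonsingular because $L_1',\dots,L_{2k-2}'$ form a basis of the polynomials of degree at most $2k-3$, and there are $2k-2$ nodes.

Choose $\varrho>0$ so small that, for $\|\beta\|\leqslant\varrho$, we have $\|\beta-J^{-1}\Phi(\beta)\|\leqslant\varrho/2$ and all $a(x,\xi_i;\beta)$ with $0\leqslant x\leqslant1$ lie in an interval $[a_-,a_+]\subset(0,\infty)$. Let $f$ be the vector with entries $(M-\tau)/M$ for $m=0$ and zero otherwise. For all sufficiently large $M$, the continuous map

$$\beta\mapsto\beta-J^{-1}\bigl(\Phi^M(\beta)-f\bigr)$$

sends the ball $\|\beta\|\leqslant\varrho$ into itself. A fixed point, which exists by Brouwer's theorem, gives (19).

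Finally, write $Q=\sum_{l=0}^{2k-2}q_lL_l$. Then $q_0=\int_0^\infty Qe^{-a}da$, and $Q(0)=0$ means $\sum_{l\geqslant1}q_l=-q_0$. Now (20) and (21) follow from (19). ∎

Taking $Q(a)=a$ in (20) shows that $\sum_ja_j=\tau$. The following algorithm therefore ends exactly at time $t$. It makes $N=KM\leqslant t/\gamma$ cycles, and its period $M$ is less than $2M_0$.

```
% Given: A, v, t > 0, k >= 2 and 0 < gamma <= t/M0
K := floor(t/(gamma*M0)),  tau := t/(gamma*K),  M := floor(tau)
take a(1),...,a(M) from Lemma 3
u := v
repeat K times
    for j = 1,...,M
        carry out k SAI Arnoldi steps from u, giving V and H
        u := V * exp(-gamma*a(j)*H) * (V'*u)
    end
end
```

Stability for stiff matrices comes from the same quadrature conditions. Let $R^0(a,\zeta)$ be the function (8) with $s=\gamma a$, $z=\zeta/\gamma$ and all Ritz values equal to zero. This is a single-pole approximation of the type studied in [14]. A single such factor can exceed one in modulus on the right half-plane, but the product over a period cannot.

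**Lemma 4.** *For the numbers of Lemma 3 and every $A$ satisfying (1),*

$$\Bigl\|\prod_{j=1}^MR^0(a_j,\gamma A)\Bigr\|\leqslant1 .$$

*Proof.* Let $\operatorname{Re}\zeta\geqslant0$ and $w=\zeta/(1+\zeta)$, so that $|1-w|^2\leqslant1-|w|^2$. The function $R^0$ is the polynomial of degree less than $k$ in $w$ that agrees with $e^{-a\zeta}$ up to $O(w^k)$. By (3),

$$R^0(a,\zeta)=(1-w)\sum_{m=0}^{k-2}L_m(a)w^m+L_{k-1}(a)w^{k-1}.$$

Orthonormality gives

$$\int_0^\infty|R^0(a,\zeta)|^2e^{-a}da=|1-w|^2\sum_{m=0}^{k-2}|w|^{2m}+|w|^{2k-2}\leqslant1 .$$

The function $Q(a)=|R^0(a,\zeta)|^2-1$ is a polynomial of degree at most $2k-2$ with $Q(0)=0$. By (20),

$$\prod_j|R^0(a_j,\zeta)|^2\leqslant\exp\sum_jQ(a_j)\leqslant1 .$$

It remains to apply von Neumann's theorem [9, Section IV.11]: if a rational function is bounded by one on the closed right half-plane, its value at a matrix satisfying (1) is a contraction. ∎

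### 3.2. An error estimate independent of the stiffness

We write $|u|_m=\max_{0\leqslant i\leqslant m}\|A^iu\|$. Both $e^{-sA}$ and $B$ are contractions in these norms.

**Theorem 2.** *Assume (1). Let $|v|_{2k}\leqslant D$, and let the $k$th singular value of $[\,y(s),Ay(s),\dots,A^{k-1}y(s)\,]$ be at least $\sigma>0$ for $0\leqslant s\leqslant t$. There are $\gamma_0,C>0$, depending only on $k,t,D,\sigma$, such that for $\gamma\leqslant\gamma_0$ the algorithm of Section 3.1 has the error*

$$\|\epsilon\|\leqslant C\gamma^{2k-2}.$$

For any fixed $A$ and $v$ with $\dim\mathcal K_k(A,v)=k$, such $D$ and $\sigma$ exist.

*Proof.* All constants below depend only on $k,t,D,\sigma$, and $\gamma$ is small in terms of these quantities.

*Step 1: the Ritz values.* Call $u$ *admissible* if $|u-y(s)|_k\leqslant\sigma/(2\sqrt k)$ for some $s\in[0,t]$. Then $|u|_k\leqslant C$, and the $k$th singular value of $X=[u,Au,\dots,A^{k-1}u]$ is at least $\sigma/2$. By (7), the coefficients of $\chi(z)=z^k+\sum_{l<k}c_lz^l$ solve

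$$\sum_{l=0}^{k-1}\Gamma_{il}c_l=-\Gamma_{ik},\qquad\Gamma_{il}=(A^iB^{k-1}u)^TA^lB^ku,\qquad0\leqslant i\leqslant k-1. \tag{22}$$

Since $\|(B^m-I)x\|\leqslant m\gamma\|Ax\|$, the matrix of this system is $X^TX+O(\gamma)$ and has a bounded inverse. Hence, for admissible $u$, the coefficients of $\chi$ and the Ritz values are bounded. For two admissible vectors $u,u'$, the coefficients differ by at most $C|u-u'|_k$.

Now use the contour $|z|=1/\gamma$ in (4). On $[0,\gamma a_+]$ it gives $|\ell|\leqslant C\gamma^{k-1}$. It also shows that the functions $\ell$ belonging to $u$ and $u'$ differ there by at most $C\gamma^{k-1}|u-u'|_k$.

*Step 2: all restart vectors are admissible and smooth.* Extend $a_j$ periodically and suppose that $u_1,\dots,u_\nu$ are admissible, which is true for $\nu=1$. In cycle $j\leqslant\nu$, the numerator in (8), written in the variable $\zeta=\gamma z$, interpolates $(1+\zeta)^{k-1}e^{-a_j\zeta}$ at nodes of size $O(\gamma)$. Its coefficients therefore differ by $O(\gamma)$ from those of the Taylor polynomial. Since $\|(\gamma A)^iB^{k-1}\|\leqslant1$ for $i<k$, we obtain

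$$\|R_{\delta_j}(A)-R^0(a_j,\gamma A)\|\leqslant C\gamma,\qquad\|R^0(a_j,\gamma A)\|\leqslant C .$$

By Lemma 4, the product of the matrices $R_{\delta_j}(A)$ over a full period has norm at most $1+C\gamma$. Over an incomplete period its norm is at most $C$. There are at most $t/\gamma$ periods, and these matrices commute with $A$. Thus

$$|u_j|_{2k}\leqslant C,\qquad j\leqslant\nu+1. \tag{23}$$

By (5), the local error of cycle $j\leqslant\nu$ is

$$\Delta_j:=u_{j+1}-e^{-\delta_jA}u_j=\int_0^{\delta_j}\ell_j(s)e^{-(\delta_j-s)A}ds\;\chi_j(A)B^{k-1}u_j, \tag{24}$$

so $|\Delta_j|_k\leqslant C\gamma^k$. Summing gives $|u_{\nu+1}-y(\delta_1+\dots+\delta_\nu)|_k\leqslant C\gamma^{k-1}$, with $C$ independent of $\nu$. For small $\gamma$ the vector $u_{\nu+1}$ is therefore admissible. By induction, all $u_j$ are admissible and satisfy (23).

*Step 3: cancellation within a period.* Number the cycles of one period by $j=1,\dots,M$, and let $u$ be its starting vector. The vectors $e^{-sA}u$, $0\leqslant s\leqslant\gamma\tau$, are admissible. Denote their functions (4) by $\chi^s$ and $\ell^s$. By (22) and (23), the coefficients of $\chi^s$ have bounded derivatives in $s$ up to order $k-1$.

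The error made in the period is

$$\Delta:=u_{M+1}-e^{-\gamma\tau A}u=\sum_{j=1}^Me^{-\gamma(\tau-b_j-a_j)A}\Delta_j .$$

Since $M<2M_0$, Step 2 gives $|u_j-e^{-\gamma b_jA}u|_k\leqslant C\gamma^k$. By Step 1, replacing $u_j,\chi_j,\ell_j$ in (24) by $e^{-\gamma b_jA}u,\chi^{\gamma b_j},\ell^{\gamma b_j}$ changes $\Delta_j$ by $O(\gamma^{2k})$ in the Euclidean norm. Hence

$$\Delta=\gamma\sum_{j=1}^M\int_0^{a_j}\ell^{\gamma b_j}(\gamma x)\,e^{-\gamma(\tau-x)A}dx\;\chi^{\gamma b_j}(A)B^{k-1}u+O(\gamma^{2k}). \tag{25}$$

We expand both factors under the integral. Write $z^k/\chi^s(z)=\sum_{l\geqslant0}\eta_l(s)z^{-l}$, where the $\eta_l$ are polynomials in the coefficients of $\chi^s$. Then (4) gives

$$\gamma^{1-k}\ell^s(\gamma x)=\sum_{l=0}^{k-2}\gamma^l\eta_l(s)\Lambda_l(x)+O(\gamma^{k-1}),\qquad\Lambda_l(x)=[\zeta^{k-1+l}]\,(1+\zeta)^{k-1}e^{-x\zeta}.$$

For $0\leqslant x\leqslant\tau$ and any vector $f$, Taylor's formula gives

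$$e^{-\gamma(\tau-x)A}f=\sum_{i=0}^{k-2}\frac{(\gamma x)^i}{i!}A^ie^{-\gamma\tau A}f+O\bigl(\gamma^{k-1}\|A^{k-1}f\|\bigr).$$

We use it for $f=\chi^s(A)B^{k-1}u$, which satisfies $|f|_k\leqslant C$ by (23). Substitution into (25) yields

$$\Delta=\sum_{i+l\leqslant k-2}\gamma^{k+i+l}\sum_{j=1}^MQ_{il}(a_j)\,f_{il}(\gamma b_j)+O(\gamma^{2k-1}), \tag{26}$$

where

$$Q_{il}(a)=\int_0^ax^i\Lambda_l(x)\,dx,\qquad f_{il}(s)=\frac{\eta_l(s)}{i!}A^ie^{-\gamma\tau A}\chi^s(A)B^{k-1}u .$$

The polynomial $Q_{il}$ vanishes at zero and has degree $k+i+l\leqslant2k-2$. Moreover,

$$\int_0^\infty Q_{il}(a)e^{-a}da=\int_0^\infty x^i\Lambda_l(x)e^{-x}dx=i!\,[\zeta^{k-1+l}]\,(1+\zeta)^{k-2-i}=0,$$

because $(1+\zeta)^{k-2-i}$ is a polynomial of degree less than $k-1$. So (21) applies to $Q_{il}$.

The functions $f_{il}$ have bounded derivatives up to order $k-1$. Thus $f_{il}(\gamma b_j)$ equals a polynomial of degree at most $k-2$ in $b_j$, with coefficients independent of $j$, plus $O(\gamma^{k-1})$. By (21), every inner sum in (26) is $O(\gamma^{k-1})$, and $\|\Delta\|\leqslant C\gamma^{2k-1}$.

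Finally, $-\epsilon$ is the sum of at most $t/\gamma$ such period errors, each multiplied by a contraction $e^{-sA}$. This proves the theorem. ∎

**Remark 2.** Under (10) and for small $h$, relation (2) and Theorem 1(b) give

$$c\int_0^t\|r(s)\|^2ds\leqslant\|\epsilon\|\leqslant\int_0^t\|r(s)\|\,ds .$$

Both sides are attained up to constants. The right side is attained by the rule of Proposition 2(b), which stops at a zero of the residual. The left side is attained by the periodic schedule. Indeed, for that schedule Step 2 gives $\|\chi_j(A)B^{k-1}u_j\|\geqslant d_k-O(\gamma)$, so (6), (12) and (16) imply $\int_0^t\|r\|^2\geqslant c\gamma^{2k-2}$.

## 4. Conclusions and outlook

For a fixed restart length $k$ and a fixed small shift, time restarting of the SAI Krylov method has the attainable order $2k-2$. Under assumption (10), the lower bound holds for all restart times when $A$ is symmetric, and for all sufficiently short restart intervals otherwise. Restarting consistently at the same residual zero gives only the order $k-1$, and no choice among the first $k-1$ zeros reaches the optimum. To obtain a small error $\mathtt{tol}$, the consistent rule needs on the order of $\mathtt{tol}^{-1/(k-1)}$ cycles. The periodic schedule needs $O(\mathtt{tol}^{-1/(2k-2)})$ cycles with the same storage and a single factorization.

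These results concern orders of convergence. We have not estimated the period $M_0$ or tested the schedule numerically, so its usefulness at practical restart lengths is open. The lower bound does not cover methods that change the shift or the Krylov dimension between cycles, as AccuRT may do. The constant in Theorem 2 requires smooth data. For arbitrary initial vectors, Corollary 1 shows that the order uniform in $A$ is at most $2k-2$, and it would be interesting to know its exact value.

## References

1. A. V. Bondarenko and M. S. Viazovska. Spherical designs via Brouwer fixed point theorem. *SIAM J. Discrete Math.*, 24:207–217, 2010.
2. M. A. Botchev. An accurate restarting for shift-and-invert Krylov subspaces computing matrix exponential actions of nonsymmetric matrices. arXiv:1912.02643, 2019.
3. M. A. Botchev, V. Grimm, and M. Hochbruck. Residual, restarting and Richardson iteration for the matrix exponential. *SIAM J. Sci. Comput.*, 35:A1376–A1397, 2013.
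4. M. A. Botchev and L. A. Knizhnerman. ART: adaptive residual–time restarting for Krylov subspace matrix exponential evaluations. arXiv:1812.10165, 2018.
5. M. A. Botchev, L. A. Knizhnerman, and M. Schweitzer. Krylov subspace residual and restarting for certain second order differential equations. arXiv:2206.06909, 2022.
6. M. A. Botchev, L. A. Knizhnerman, and E. E. Tyrtyshnikov. A residual concept for Krylov subspace evaluation of the $\varphi$ matrix function. arXiv:2010.08494, 2020.
7. E. Celledoni and I. Moret. A Krylov projection method for systems of ODEs. *Appl. Numer. Math.*, 24:365–378, 1997.
8. M. Eiermann and O. G. Ernst. A restarted Krylov subspace method for the evaluation of matrix functions. *SIAM J. Numer. Anal.*, 44:2481–2504, 2006.
9. E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II*. Springer, second edition, 1996.
10. A. Iserles. Composite exponential approximations. *Math. Comp.*, 38:99–112, 1982.
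11. T. Jawecki. A study of defect-based error estimates for the Krylov approximation of $\varphi$-functions. arXiv:2001.11922, 2020.
12. E. Krieger and M. Schweitzer. A general framework for Krylov ODE residuals with applications to randomized Krylov methods. arXiv:2510.17538, 2025.
13. I. Moret and P. Novati. RD rational approximations of the matrix exponential. *BIT*, 44:595–615, 2004.
14. S. P. Nørsett. Restricted Padé approximations to the exponential function. *SIAM J. Numer. Anal.*, 15:1008–1029, 1978.
15. S. P. Nørsett and A. Wolfbrandt. Attainable order of rational approximations to the exponential function with only real poles. *BIT*, 17:200–208, 1977.
16. Y. Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.*, 29:209–228, 1992.
17. P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.*, 52:213–240, 1984.
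18. R. B. Sidje. Expokit. A software package for computing matrix exponentials. *ACM Trans. Math. Softw.*, 24:130–156, 1998.
19. J. van den Eshof and M. Hochbruck. Preconditioning Lanczos approximations to the matrix exponential. *SIAM J. Sci. Comput.*, 27:1438–1457, 2006.
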